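# Activations of six variables suffice: exact representation of piecewise linear homeomorphisms on compact sets at minimal width

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which piecewise linear homeomorphisms of $\mathbb R^d$ are computed exactly, on compact sets, by invertible networks of the minimal width $d$. In every dimension, all of them are computed once activations may act on groups of six neurons. For $d\ge6$, leaky ReLUs of variable slope and one fixed activation of six variables are enough. This follows from a complete invariant: a polyhedral chain of codimension five with coefficients in the smooth mapping class group $\Theta$ of the four-sphere. A map is a leaky ReLU LU-Net on compact sets if and only if its chain vanishes, and activations of up to four variables add nothing. Five variables give exactly the maps whose chain becomes a cycle over a certain quotient of $\Theta$. Every chain occurs. By recent preprints, $\Theta$ contains an element of order two. Given this, four variables do not suffice for $d\ge5$, and no finite set of piecewise linear activations of five variables suffices for $d\ge6$. If $\Theta\ne2\Theta$, six is the exact minimum for all $d\ge6$.

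**Keywords:** exact representation, minimal width, LU-Net, normalizing flows, leaky ReLU, piecewise linear homeomorphisms

## 1 Introduction

A feedforward neural network (FNN) alternates affine maps with activation layers. If every layer has $d$ neurons and is invertible, the network is a homeomorphism of $\mathbb R^d$ and can serve as a normalizing flow. The width $d$ is minimal, because no narrower continuous network is injective on an open set. LU-Net (Chan et al., 2023) is the architecture of this kind that stores its weight matrices as triangular factors.

The approximation power of such networks is well understood. With leaky ReLU (LReLU) activations they approximate flow maps and diffeomorphisms uniformly on compact sets (Duan et al., 2022; Hwang, 2023). For $d\ge2$ they approximate all $L^p$ maps (Cai, 2023). Rochau et al. (2024) gave a constructive proof of the last result, carried it over to LU-Net, and deduced distributional universality.

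These modes of convergence do not control the Jacobian, which enters the likelihood of a flow. They also do not say which maps the architecture computes. Without the width constraint that question is settled: ReLU networks compute exactly the continuous piecewise linear (PL) functions (Wang and Sun, 2005; Arora et al., 2018). At minimal width, Rochau et al. (2024) show that every PL homeomorphism of the line is an LReLU LU-Net, and they build their coding scheme on this fact. We ask what happens in dimension $d$. Which PL homeomorphisms are LU-Nets, and what must be added to obtain the others without giving up width or invertibility?

The natural remaining resource is the number of variables on which one activation acts. Activations on groups of neurons are used in practice (Anil et al., 2019). The corresponding question is classical for superpositions of continuous functions (Kolmogorov, 1957) and for reversible circuits (Toffoli, 1980). An invertible network of width $d$ has no spare neuron for intermediate results, so it is not clear that any bound independent of $d$ exists.

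| Reference | Function class | Activation | Result at width $d$ |
|---|---|---|---|
| Hwang (2023) | $C^2$ diffeomorphisms | LReLU | uniform approximation |
| Cai (2023), Rochau et al. (2024) | $L^p$ maps, $d\ge2$ | LReLU | $L^p$ approximation |
| Rochau et al. (2024) | PL homeomorphisms, $d=1$ | LReLU | exact |
| **Theorem 9** | PL homeomorphisms, all $d$ | LReLU, or $\le4$ variables | exact iff $\theta(h)=0$ |
| **Theorem 9** | PL homeomorphisms, all $d$ | $\le5$ variables | exact iff $\partial\bar\theta(h)=0$ |
| **Theorem 4** | PL homeomorphisms, all $d$ | $\le6$ variables | always exact |

*Table 1: Results on compact sets. The exact results allow variable LReLU slopes.*

**Our main contributions** come in three parts. First, Theorem 4 shows that activations of six variables represent every PL homeomorphism on compact sets, in every dimension.

Second, Theorem 9 determines the maps represented with each smaller number of variables. We attach to a PL homeomorphism $h$ a chain $\theta(h)$, supported on its singularities of codimension five and labelled by isotopy classes of diffeomorphisms of $S^4$. This chain is the only obstruction. In particular, the exotic diffeomorphisms of higher-dimensional spheres cause none.

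Third, Theorem 11 derives lower bounds on the number of variables. They use the exotic diffeomorphism of $S^4$ found by Kang et al. (2026), whose existence had been announced by Gabai et al. (2025). Theorems 4 and 9 do not depend on these preprints. Excluding all activations of five variables at once needs one further property of the four-sphere, which we identify exactly and keep as a hypothesis.

Our method builds on the face-by-face smoothing of Munkres (1960). His obstructions are diffeomorphisms of spheres modulo those that extend over the disc, and they vanish in codimension five. We require the smoothing to be reached by a path that is continuous in the Lipschitz norm, and this produces the new obstruction. The link between deformations of PL maps and smooth structures goes back to Cairns (1944) and Kuiper (1965). Related factorization problems are studied by Epstein (1970), David et al. (2024) and McMillan (2026). The reduction to single-coordinate maps follows Teshima et al. (2020).

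**Structure of the paper.** Section 2 states the results. Section 3 shows that LReLU networks can follow Lipschitz-continuous deformations, and Section 4 constructs such deformations. Section 5 shows that maps with vanishing chain are LU-Nets. Section 6 proves Theorems 4 and 9, Section 7 proves the lower bounds, and Section 8 concludes.

## 2 Notation and main results

### 2.1 Invertible networks with activations of several variables

**Definition 1.** A map is *PL* if it is continuous and has finitely many polyhedral affine pieces. The PL homeomorphisms of $\mathbb R^d$ form a group $\mathrm{PLH}(d)$. *Homogeneous* means $f(tx)=tf(x)$ for $t\ge0$, and *smooth* means $C^\infty$. We write $\operatorname{Lip}(f)$ and $\lambda(f)$ for the supremum and the infimum of $|f(x)-f(y)|/|x-y|$. A subscript $P$ restricts both points to $P$.

By invariance of domain, a Lipschitz map $f:\mathbb R^d\to\mathbb R^d$ with $\lambda(f)>0$ is a bi-Lipschitz homeomorphism. So is $f+q$ whenever $\operatorname{Lip}(q)<\lambda(f)$.

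**Definition 2.** For $a>0$ let $\sigma_a(t)=t$ for $t\ge0$ and $\sigma_a(t)=at$ for $t<0$. An *LU-decomposable network* alternates activation layers with invertible affine maps of $\mathbb R^d$ whose matrices have LU-decompositions.

- As in Rochau et al. (2024), $\mathrm{LU}_{\mathcal F_+}(d)$ is the set of such networks in which each neuron has an activation $\sigma_\alpha$ with $\alpha\in(0,1)$. The slope may depend on the neuron.
- $G_k(d)$ is the set of such networks in which each activation layer splits the neurons into groups and applies an element of $\mathrm{PLH}(j)$ to each group of size $j$, where $j\le k$.

**Definition 3.** A class of networks *represents* $h$ if for every compact $\mathcal K\subset\mathbb R^d$ some network in the class equals $h$ on $\mathcal K$. Let $k_{\min}(d)$ be the least $k$ such that $G_k(d)$ represents every element of $\mathrm{PLH}(d)$.

**Theorem 4.** *For every $d$ we have $k_{\min}(d)\le6$. Moreover, there is one homeomorphism $\Lambda$ of $\mathbb R^6$, PL on every cube, with the following property. For every $d\ge6$, the LU-decomposable networks with activations $\Lambda$ and $\sigma_a$, $a>0$, represent every element of $\mathrm{PLH}(d)$.*

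### 2.2 A complete invariant for fewer variables

**Definition 5.** A finite arrangement of affine hyperplanes divides $\mathbb R^d$ into relatively open convex *faces*. The open faces are *chambers*. We write $\nu<\tau$, and say that $\tau$ is *above* $\nu$, if $\nu\ne\tau$ and $\nu\subset\bar\tau$. Let $T_\tau$ be the direction space of $\tau$, and let $V_\tau=T_\tau^\perp\cong\mathbb R^d/T_\tau$. A *co-orientation* of $\tau$ is an orientation of $V_\tau$.

Let $h\in\mathrm{PLH}(d)$ be affine on each chamber. Its tangent cone
$$dh_x(w)=\lim_{t\downarrow0}\frac{h(x+tw)-h(x)}t$$
is the same at all points $x\in\tau$. It induces the *normal map*
$$N_\tau h:\mathbb R^d/T_\tau\to\mathbb R^d/dh_x(T_\tau),$$
which is a homogeneous PL homeomorphism.

**Definition 6.** Take the closure of the homogeneous PL maps $\mathbb R^c\to\mathbb R^c$ in the norm $\operatorname{Lip}$, and let $\mathcal U_c$ be its open subset $\{\lambda>0\}$. Let $\mathcal D_c$ be the space of homogeneous bi-Lipschitz homeomorphisms that are smooth off the origin, with the same norm.

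Let $\Theta=\pi_0\mathrm{Diff}^+(S^4)$. This group is countable. It is abelian, because any two classes have representatives supported in disjoint discs, and we write it additively. Conjugation by a reflection defines an involution $\iota$ of $\Theta$. Put
$$\bar\Theta=\Theta/(1+\iota)\Theta .$$

Lemma 15 shows that $\mathcal D_c\subset\mathcal U_c$. An element of $\mathcal D_c$ consists of a diffeomorphism of $S^{c-1}$ and a positive radial factor. Hence $\mathcal D_c$ is weakly homotopy equivalent to $\mathrm{Diff}(S^{c-1})$. Here we use the standard fact that the $C^1$ and $C^\infty$ topologies give the same homotopy groups.

**Proposition 7.** *For $c\le4$, every element of $\mathcal U_c$ is joined by a path to a linear map. The map $\pi_0\mathcal D_5\to\pi_0\mathcal U_5$ is bijective. The resulting class $[N]\in\Theta$ of an orientation-preserving homogeneous $N\in\mathrm{PLH}(5)$ satisfies $[N'\circ N]=[N']+[N]$.*

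**Definition 8.** A *chain* $z$ assigns a label $z(\tau,o)\in\Theta$ to each co-oriented face of codimension five of some arrangement, subject to $z(\tau,-o)=\iota z(\tau,o)$. When hyperplanes are added, a new face of codimension five inherits the label of the old face of codimension five that contains it. It gets the label $0$ if there is no such face. We identify a chain with its refinements and obtain an abelian group $\mathcal C(d)$, which is zero for $d\le4$.

We write $\gamma[P]$ for the chain with label $\gamma$ on a co-oriented polyhedron $P$. A map $g\in\mathrm{PLH}(d)$ acts on chains by moving faces together with their co-orientations and labels. This action is denoted by $g_*$.

On $\bar\Theta$ the involution is $-1$. The reduction $\bar z$ of a chain is therefore an ordinary polyhedral $(d-5)$-chain with coefficients in $\bar\Theta$, possibly with unbounded cells. Let $\partial\bar z$ be its boundary, which is zero if $d=5$.

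Finally, let $h\in\mathrm{PLH}(d)$ and let $(\tau,o)$ have codimension five. Identify $(V_\tau,o)$ linearly with the oriented space $\mathbb R^5$. Identify the target of $N_\tau h$ with $\mathbb R^5$ so that $N_\tau h$ preserves orientation. Set
$$\theta(h)(\tau,o)=[N_\tau h].$$

Lemma 22 shows that this is a well-defined chain.

**Theorem 9.** *The map $\theta:\mathrm{PLH}(d)\to\mathcal C(d)$ is surjective, and the following hold for every $h\in\mathrm{PLH}(d)$.*

1. *$\mathrm{LU}_{\mathcal F_+}(d)$ represents $h$ if and only if $G_4(d)$ represents $h$, and this holds if and only if $\theta(h)=0$.*
2. *$G_5(d)$ represents $h$ if and only if $\partial\bar\theta(h)=0$.*

Both conditions are local. Thus a PL homeomorphism that agrees with some LU-Net near each point agrees with a single LU-Net on any given compact set. The obstructions also persist for non-invertible layers and for approximation of the Jacobian.

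**Corollary 10.** *Let $k\in\{4,5\}$. Let $\phi:\mathbb R^d\to\mathbb R^d$ be an FNN of width at most $d$ with arbitrary weights, whose activations are arbitrary PL maps $\mathbb R^j\to\mathbb R^j$, $j\le k$, acting on disjoint groups. Suppose that $h\in\mathrm{PLH}(d)$ and that $\sqrt d\,\operatorname{Lip}_P(\phi-h)<\lambda(h)$ on a cube $P$. Then $\theta(h)$ vanishes in the interior of $P$ if $k=4$, and $\partial\bar\theta(h)$ vanishes there if $k=5$.*

### 2.3 The minimal number of variables

Kang et al. (2026, Theorem 1.1) prove that $S^4$ has an exotic diffeomorphism, and their class is represented by an involution. See also Faber et al. (2026). We use this result in the following form.

> **(E)** The group $\Theta$ contains an element of order two.

**Theorem 11.**

1. *For $d\le4$ we have $k_{\min}(d)=1$.*
2. *For $d\ge6$ we have $k_{\min}(d)=6$ if and only if $\bar\Theta\ne0$. This is the case if $\Theta\ne2\Theta$.*
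3. *Given (E), we have $k_{\min}(5)=5$ and $k_{\min}(d)\in\{5,6\}$ for $d\ge6$. Also given (E), for $d\ge6$ no finite set of activations from $\mathrm{PLH}(5)$, together with all LReLUs, represents every element of $\mathrm{PLH}(d)$.*

The condition $\Theta\ne2\Theta$ says that there is a non-zero homomorphism $\Theta\to\mathbb Z/2$. Gabai et al. (2025) announce an invariant with values in $\mathbb Z/2$, and Kang et al. (2026) detect their class by a homomorphism from families Seiberg–Witten theory. We use nothing from these works beyond (E).

## 3 Expressing deformations with leaky ReLUs

We write points as $(x',y)\in\mathbb R^{d-1}\times\mathbb R$ and call the last direction vertical.

**Lemma 12.** *$\mathrm{LU}_{\mathcal F_+}(d)$ is the group generated by the invertible affine maps and the maps $b_a(x',y)=(x',\sigma_a(y))$, $a>0$. Likewise, $G_k(d)$ is the group generated by the invertible affine maps and the maps $f\times\mathrm{Id}$ with $f\in\mathrm{PLH}(j)$, $j\le\min\{k,d\}$.*

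**Proof.** An invertible matrix has an LU-decomposition if its leading principal minors are non-zero. For invertible $A$, a generic $B$ makes this true of both $B$ and $AB^{-1}$. Every invertible affine map is thus a product of two LU-decomposable ones, with an identity layer between them. This proves the second claim.

For the first claim, note that
$$\sigma_a(t)=\sigma_{a\alpha}\big(-\alpha^{-1}\sigma_\alpha(-t)\big),\qquad 0<\alpha<\min\{1,1/a\}.$$
So a layer with arbitrary positive slopes, including the identity layer, can be written as two layers with slopes in $(0,1)$ and a diagonal matrix between them. The initial sign is absorbed by the preceding matrix. ∎

Let $P$ be a full-dimensional convex polyhedron without vertical facets. Then $P=\{l(x')\le y\le u(x')\}$ with PL functions $l,u$, where we allow $l\equiv-\infty$ and $u\equiv\infty$. Up to sets of lower dimension,
$$\mathbf 1_P=\mathbf 1_{\{y<\max(l,u)\}}-\mathbf 1_{\{y<l\}}.\tag{1}$$

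**Lemma 13.** *Every element of $\mathrm{PLH}(d)$ that changes only one coordinate lies in $\mathrm{LU}_{\mathcal F_+}(d)$.*

**Proof.** We use induction on $d$.

**(1.)** We first treat the shears $S_g(x',y)=(x',y+g(x'))$ with PL $g$. For $d=1$ they are translations, so let $d\ge2$. The functions $g$ for which $S_g$ is a network form a vector space $\mathcal V$ that contains the affine functions. By conjugation, $\mathcal V$ is invariant under precomposition with $\mathrm{LU}_{\mathcal F_+}(d-1)$. It therefore contains $\sigma_2(x_j)$, and hence $\max\{0,x_j\}$.

The function
$$\max\{x_1,\dots,x_j\}=x_j+\max\{0,x_1-x_j,\dots,x_{j-1}-x_j\}$$
is a coordinate of a linear isomorphism followed by a shear of $\mathbb R^{d-1}$. By induction, $\mathcal V$ contains $\max\{0,x_1,\dots,x_j\}$. So it contains every maximum of affine functions with affinely independent gradients.

These maxima span all PL functions, by the following argument of Wang and Sun (2005). Every PL function is a difference of two maxima of affine functions. Suppose the gradients in $\max_i\ell_i$ are affinely dependent. Then there are disjoint index sets $I,J$ such that a convex combination of the $\ell_i$, $i\in I$, exceeds a convex combination of the $\ell_j$, $j\in J$, by a non-negative constant. Thus $M=\max_{i\notin J}\ell_i$ is at least $\min_{j\in J}\ell_j$, and
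$$M=\min_{j\in J}\max\{M,\ell_j\}=\sum_{\emptyset\ne S\subset J}(-1)^{|S|+1}\max\Big\{M,\max_{j\in S}\ell_j\Big\}.$$
This expresses the full maximum, which is the term $S=J$, through shorter ones.

**(2.)** Now let the map be $(x',\varphi(x',y))$. After a reflection, $\varphi$ is increasing in $y$. The slope $\partial_y\varphi$ does not jump across vertical walls, so it is constant on the chambers of an arrangement of non-vertical hyperplanes. By (1), $\log\partial_y\varphi$ is a linear combination of $1$ and of functions $\mathbf 1_{\{y<g\}}$ with PL $g$.

Suppose that $(x',\varphi_0)$ is a network and is increasing in $y$. Put $\tilde g(x')=\varphi_0(x',g(x'))$. Composing on the left with $S_{\tilde g}\circ b_a\circ S_{\tilde g}^{-1}$ multiplies the slope by $a$ on $\{y<g\}$ and changes it nowhere else. Finitely many such steps and a scaling produce a network with slope $\partial_y\varphi$. It differs from the given map by a shear. ∎

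**Lemma 14.** *Let $P$ be a cube and let $g,h:P\to\mathbb R^d$ be PL with $\sqrt d\,\operatorname{Lip}_P(h-g)<\lambda_P(g)$. Then $h=n\circ g$ for some $n\in\mathrm{LU}_{\mathcal F_+}(d)$.*

**Proof.** On the polyhedron $g(P)$, the map $u=(h-g)\circ g^{-1}$ is Lipschitz for the maximum norm with a constant $\kappa<1$. Extend its coordinates by
$$u_i(z)=\min_{w\in g(P)}\big(u_i(w)+\kappa\|z-w\|_\infty\big).$$
The extension is PL and has the same constant. So all the maps $\Phi_i=\mathrm{Id}+(u_1,\dots,u_i,0,\dots,0)$ lie in $\mathrm{PLH}(d)$. Each $\Phi_i\circ\Phi_{i-1}^{-1}$ changes only one coordinate, and Lemma 13 shows that $n=\Phi_d$ is a network. ∎

We call a continuous map $f$ *tame* if, for each point $x$, either $f$ is smooth near $x$, or $w\mapsto f(x+w)-f(x)$ agrees near $0$ with a homogeneous map.

**Lemma 15.** *On each cube, a tame map is a limit of PL maps, both uniformly and in the Lipschitz seminorm. A homogeneous tame map is a limit of homogeneous PL maps in the norm $\operatorname{Lip}$.*

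**Proof.** For a compact polyhedron $X$, let $\|g\|_X$ be the supremum of $|g|$ plus the supremum of the difference quotients of $g$ along segments contained in $X$.

Suppose that $g$ is smooth on each closed simplex of a triangulation of $X$. Then its linear interpolants on the edgewise subdivisions converge to it in this norm, because the small simplices have only finitely many shapes (Edelsbrunner and Grayson, 2000).

We approximate a tame map $f$ on $X$ by induction on $\dim X$. Each $x\in X$ is the centre of a small cube $Q$ such that $X\cap Q$ is the cone from $x$ over $X\cap\partial Q$, and such that one of the two alternatives holds on $Q$. In the smooth case, interpolate. In the other case, approximate $f$ on $X\cap\partial Q$ by induction, and extend linearly along the rays from $x$ with value $f(x)$ at $x$. This extension multiplies the norm of the error by at most a constant depending on $Q$.

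Now glue finitely many local approximations with a fixed PL partition of unity. The result is piecewise quadratic, and one more interpolation makes it PL.

For the last claim, approximate on the boundary of $[-1,1]^d$ and extend homogeneously. ∎

**Lemma 16.** *Let $f_t$, $t\in[0,1]$, be tame bi-Lipschitz homeomorphisms of $\mathbb R^d$ that depend continuously on $t$ with respect to $\operatorname{Lip}_P$, where $P$ is a cube. If $f_0$ is PL and $f_1$ is affine, then $f_0$ agrees on $P$ with an element of $\mathrm{LU}_{\mathcal F_+}(d)$.*

**Proof.** The numbers $\lambda_P(f_t)$ have a positive lower bound. Take a fine partition of $[0,1]$, and replace the maps at its inner points by close PL approximations from Lemma 15. Lemma 14 then applies to each consecutive pair. ∎

**Remark 17.** By Lemma 13, additive coupling layers with PL subnetworks of any width are LU-Nets. By Lemma 16, so are residual blocks $\mathrm{Id}+u$ with PL $u$ and $\operatorname{Lip}(u)<1$, on compact sets. Adding these layers therefore does not enlarge the classes in Theorem 9.

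## 4 Smoothing one face at a time

We use four classical results.

- **(F1)** For $c\le4$, the inclusion $O(c)\to\mathrm{Diff}(S^{c-1})$ is a homotopy equivalence (Smale, 1959; Hatcher, 1983).
- **(F2)** For each $\varphi\in\mathrm{Diff}^+(S^4)$, some diffeomorphism of $S^4\times[0,1]$ equals $\varphi\times\mathrm{Id}$ near one end and the identity near the other (Kervaire and Milnor, 1963, with the h-cobordism theorem).
- **(F3)** $\mathrm{Diff}^+(S^5)$ is connected (Kervaire and Milnor, 1963; Cerf, 1970).
- **(F4)** For $c\ge6$, the pseudo-isotopy groups of $S^{c-1}$ and $D^{c-1}$ are connected (Cerf, 1970).

Together with the disc theorem, (F4) has two standard consequences for $c\ge6$.

- **(a)** A diffeomorphism of $S^{c-1}$ that extends to a diffeomorphism of $D^c$ is isotopic to an orthogonal map.
- **(b)** The map $\pi_1\mathrm{Diff}_\partial(D^{c-1})\to\pi_0\mathrm{Diff}^+(S^c)$ is onto. Hence every class in $\pi_0\mathrm{Diff}^+(S^c)$ has a representative that is supported in an annulus of a given chart $\mathbb R^c$, and that acts on the concentric spheres of this annulus by a smooth loop in $\mathrm{Diff}(S^{c-1})$ based at the identity.

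Fix an arrangement. For $x\in\tau$, let $r_\tau(x)$ be the distance from $x$ to the nearest hyperplane that does not contain $\tau$. This will be finite for every face that we smooth. For the centre of a central arrangement it is $\infty$. A *subcomplex* is a set $\Sigma$ of faces that is closed under passing to smaller faces.

**Definition 18.** A bi-Lipschitz homeomorphism $f$ is *$\Sigma$-conical* if it is smooth off the union of the faces of $\Sigma$, and if there are $\eta\in(0,\frac12)$ and homogeneous maps $F_\tau$, $\tau\in\Sigma$, with
$$f(x+w)=f(x)+F_\tau(w)\qquad\text{for }x\in\tau,\ |w|\le\eta\,r_\tau(x).\tag{2}$$
A *deformation* is a path of tame bi-Lipschitz homeomorphisms that is continuous with respect to $\operatorname{Lip}$. It *respects* a face if its members all agree on that face and satisfy (2) along it.

Every $\Sigma$-conical map is tame. A PL homeomorphism that is affine on the chambers is conical for the complex of all faces.

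Comparing (2) at nearby points of $\tau$ gives $F_\tau(y+w)=F_\tau(y)+F_\tau(w)$ for $y\in T_\tau$. Thus $N_\tau f$ is defined as before. It is tame and bi-Lipschitz, so it lies in $\mathcal U_c$, where $c=\operatorname{codim}\tau$. A deformation that respects $\tau$ moves $N_\tau f$ along a path in $\mathcal U_c$.

Suppose now that $\tau$ is maximal in $\Sigma$. Then $F_\tau$ is smooth off $T_\tau$. Choose $A\in\mathrm{GL}(d)$ that agrees with $F_\tau$ on $T_\tau$. Then $A^{-1}F_\tau$ lies in the space $\mathcal M_\tau$ of maps
$$y+v\mapsto y+B(v)+N(v),\qquad y\in T_\tau,\ v\in V_\tau,$$
where $B:V_\tau\to T_\tau$ is homogeneous and smooth off $0$, and $N\in\mathcal D_c$. Here $N$ is $N_\tau f$ up to a linear isomorphism.

We call $\tau$ *removable* if $N$ is joined to a linear map in $\mathcal D_c$. Since the maps $B$ form a vector space, $F_\tau$ is then joined to a linear map in $A\mathcal M_\tau$. For $c\le4$, (F1) shows that the inclusion of the linear maps into $\mathcal M_\tau$ is a weak homotopy equivalence.

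### 4.1 Tubes around a face

We need a smooth substitute for $r_\tau$. Choose a smooth function $\beta$ with $\beta=0$ on $[0,\frac12]$, $\beta'>0$ on $(\frac12,\infty)$ and $\beta(1)=1$. For positive numbers $a_j$, define $\mu(a)$ by
$$\sum_j\beta(\mu/a_j)=1.$$
Then $\mu$ is smooth, homogeneous and non-decreasing in each $a_j$, and $\frac12\min a<\mu\le\min a$. Entries with $a_j\ge2\min a$ may be omitted without changing $\mu$. Euler's identity gives $\sum_j\partial_j\mu\le1$.

For $y\in\tau$, let $\delta_\tau(y)$ be $\mu$ applied to the distances from $y$ to the hyperplanes that do not contain $\tau$. This function is smooth and $1$-Lipschitz, and $r_\tau/2\le\delta_\tau\le r_\tau$. For $\eta<\frac12$ define the open tube
$$W_\tau(\eta)=\{y+v:\ y\in\tau,\ v\in V_\tau,\ |v|<\eta\,\delta_\tau(y)\}.$$

If $\nu$ and $\tau$ are incomparable faces, the segment from $x\in\nu$ to $y\in\tau$ meets a hyperplane that does not contain $\nu$, and also one that does not contain $\tau$. Hence
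$$|x-y|\ge\max\{r_\nu(x),r_\tau(y)\}.\tag{3}$$
In particular, the tubes of incomparable faces are disjoint.

Fix a smooth non-increasing function $\chi$ with $\chi=1$ on $[0,\frac13]$, $\chi=0$ on $[\frac23,\infty)$ and $|\chi'|\le4$.

**Lemma 19.** *Let $\tau$ be maximal in $\Sigma$. Let $E:[0,1]\times V_\tau\to\mathbb R^d$ be homogeneous in $v$ and smooth for $v\ne0$, with $E(0,\cdot)=0$. Put*
$$q(y+v)=E\Big(\chi\Big(\frac{|v|}{\eta\,\delta_\tau(y)}\Big),v\Big)\quad\text{on }W_\tau(\eta),\qquad q=0\quad\text{elsewhere}.$$
*Then $q$ is smooth off $\bar\tau$ and equals $E(1,v)$ on $W_\tau(\eta/3)$. It vanishes on every face of $\Sigma$ and satisfies (2) along it, with constant $\eta/12$. Moreover,*
$$\operatorname{Lip}(q)\le\sup\|D_vE\|+6\sup_{|v|=1}|\partial_sE(s,v)|.$$

**Proof.** The first two claims are immediate. In the tube, the gradient of $|v|/(\eta\delta_\tau)$ is at most $\frac32/(\eta\delta_\tau)$, and $|v|<\eta\delta_\tau$. This bounds the derivative as claimed. Since $q$ is continuous and vanishes outside the tube, the Lipschitz bound follows.

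It remains to check (2). Along $\tau$ it holds because $q=E(1,v)$ on $W_\tau(\eta/3)$. If $\nu$ is incomparable with $\tau$ and $x\in\nu$, then $q$ vanishes within distance $r_\nu(x)/2$ of $x$, by (3).

Finally let $\nu<\tau$ and $x\in\nu$. Write $w=w'+v$ with $w'\in T_\tau$ and $v\in V_\tau$, and suppose that $|w|\le r_\nu(x)/4$. The hyperplanes that contain $\nu$ lie within $r_\nu(x)/4$ of $x+w'$, and at least one of them does not contain $\tau$. All other hyperplanes are at distance at least $3r_\nu(x)/4$. So only the former decide whether $x+w'\in\tau$, and only the former enter $\delta_\tau(x+w')$. It follows that $q(x+w)$ is homogeneous in $w$ and independent of $x$. ∎

### 4.2 Removing faces

**Lemma 20.** *Let $f$ be $\Sigma$-conical and let $\tau$ be a removable maximal face. Choose a path $F^s$ in $A\mathcal M_\tau$ from $F^0=F_\tau$ to a linear map $F^1$. Then there is a deformation from $f$ to a $(\Sigma\setminus\{\tau\})$-conical map $f'$ that is affine on a tube around $\tau$. The deformation respects all faces of $\Sigma$ and changes $f$ only in $W_\tau(\eta)$. In addition:*

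1. *If the path is a straight segment, then $\operatorname{Lip}(f'-f)\le7\operatorname{Lip}(F^1-F^0)$.*
2. *If $f$ and the path depend continuously on $p\in[0,1]$, with a common constant $\eta$, then so does $f'$, again with a common constant.*

**Proof.** If $\tau$ is a chamber there is nothing to do. Otherwise choose $0=s_0<\dots<s_n=1$ such that the differences $D_j=F^{s_j}-F^{s_{j-1}}$ satisfy
$$7\operatorname{Lip}(D_j)<\min_s\lambda(F^s).$$
Let $q_j$ be given by Lemma 19 with $E(s,v)=sD_j(v)$ and with $\eta_j=3^{-j}\eta$. Then $\operatorname{Lip}(q_j)\le7\operatorname{Lip}(D_j)$. Put $f_0=f$ and $f_j=f_{j-1}+q_j$.

Fix $x_0\in\tau$. By induction, $f_{j-1}$ agrees on $W=W_\tau(\eta_j)$ with
$$\hat F(z)=f(x_0)+F^{s_{j-1}}(z-x_0).$$
For $t\in[0,1]$ the map $\hat F+tq_j$ is a bi-Lipschitz homeomorphism. So is $\Psi=\hat F^{-1}\circ(\hat F+tq_j)$, which is the identity off $W$ and therefore preserves $W$. Thus
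$$f_{j-1}+tq_j=f_{j-1}\circ\Psi$$
is a bi-Lipschitz homeomorphism. It is $\Sigma$-conical by Lemma 19.

These segments form the deformation. The map $f'=f_n$ is affine on $W_\tau(\eta_{n+1})$, and in particular it is smooth near $\tau$. Summing the bounds on $\operatorname{Lip}(q_j)$ gives (1.). For (2.), use the same partition for all $p$. ∎

The next lemma is the reason why there is no obstruction beyond codimension five.

**Lemma 21.** *Let $f$ be $\Sigma$-conical, and let $\tau$ be a maximal face of codimension $c\ge6$. Let $\nu$ be a facet of $\tau$ such that $\tau$ is the only face of $\Sigma$ above $\nu$. Then $f$ can be deformed to a $(\Sigma\setminus\{\tau,\nu\})$-conical map, respecting all faces of this smaller complex.*

**Proof.** Write $V_\nu=\mathbb Re\oplus V_\tau$, where the unit vector $e$ points into $\tau$. We regard $S^c$ as the space of rays in $V_\nu$, with the chart $v\mapsto\mathbb R_+(e+v)$.

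**(1.) The face $\tau$ is removable.** The map $N_\nu f$ is smooth off the closed ray through $e$. In suitable linear coordinates of its target, it has the form
$$re+v\mapsto\big(r+B(v),\,N_\tau f(v)\big)$$
near that ray, with $B$ homogeneous and smooth off $0$. The induced homeomorphism of $S^c$ is a diffeomorphism off one point. Near that point it reads
$$v\mapsto\frac{N_\tau f(v)}{1+B(v)}.$$

It therefore maps a small round disc onto a star-shaped disc with a smooth radial function. The closed complements of these two discs are standard discs, with boundaries parametrized by directions in $\mathbb R^c$. The map between the boundaries is the diffeomorphism of $S^{c-1}$ induced by $N_\tau f$. This diffeomorphism thus extends over $D^c$, and (F4)(a) applies.

Apply Lemma 20 and call the result $f$ again. It is affine on some tube $W_\tau(\eta)$, with linear part $L$. Now $N_\nu f\in\mathcal D_{c+1}$.

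**(2.) The face $\nu$ can be made removable.** Let $\omega_s$, $s\in[0,1]$, be a smooth loop in $\mathrm{Diff}(S^{c-1})$ based at the identity, and put $\Omega_s(v)=|v|\,\omega_s(v/|v|)$. Let $q_t$ be given by Lemma 19 with $E(s,v)=\Omega_{ts}(v)-v$, and set $\Psi_t=\mathrm{Id}+q_t$.

The map $\Psi_t$ preserves $y$ and $|v|$. Its inverse is obtained in the same way from the loop $\omega_s^{-1}$. So $\Psi_t$ is a bi-Lipschitz homeomorphism that preserves the tube, and
$$f\circ\Psi_t=f+Lq_t.$$
By Lemma 19, applied also to differences of the maps $E$, this is a deformation of $f$ that respects $\Sigma$. Since $\omega_1=\mathrm{Id}$, the map $q_1$ vanishes near $\tau$. Hence $f\circ\Psi_1$ is again $(\Sigma\setminus\{\tau\})$-conical.

Its normal map along $\nu$ is $N_\nu f\circ N_\nu\Psi_1$. Near $\nu$, the function $\delta_\tau$ is a positive multiple of the coordinate $r$. In our chart, $N_\nu\Psi_1$ therefore acts by
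$$v\mapsto\Omega_{\chi(|v|/\kappa)}(v)$$
for some $\kappa>0$, and it is the identity outside the chart. By (F4)(b), we can choose $\omega$ so that this represents any class in $\pi_0\mathrm{Diff}^+(S^c)$. Choose it so that $N_\nu f\circ N_\nu\Psi_1$ is isotopic to a linear map. Lemma 20 then removes $\nu$. ∎

### 4.3 Proof of Proposition 7

**(1.) Smoothing.** Let $c\le5$. Every element of $\mathcal U_c$ is joined to a PL element. The latter is linear on the chambers of a central arrangement that contains the coordinate hyperplanes. All faces other than $\{0\}$ have codimension at most four. By (F1), Lemma 20 removes them in order of increasing codimension.

All maps in this deformation are homogeneous and tame. So it is a path in $\mathcal U_c$, and it ends in $\mathcal D_c$. This proves surjectivity for $c=5$. Together with (F1), it proves the first claim.

**(2.) Injectivity.** Let $H_0,H_1\in\mathcal D_5$ be joined in $\mathcal U_5$. Put $m=\min_i\lambda(H_i)$ and $\varepsilon=8^{-5}m$. There is a polygonal path $f_p$, $p\in[0,1]$, of homogeneous PL homeomorphisms with $\operatorname{Lip}(f_i-H_i)\le\varepsilon$ for $i=0,1$. All the $f_p$ are linear on the chambers of one central arrangement as in (1.).

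We remove the faces of codimension $c=1,\dots,4$ for all $p$ simultaneously. Before round $c$ we maintain the bound
$$\operatorname{Lip}(f_i-H_i)\le\varepsilon_c:=8^{c-1}\varepsilon,\qquad i=0,1.$$

Let $\tau$ have codimension $c$, let $x\in\tau$, and let $F_p$ be the cone of $f_p$ along $\tau$. Rescaling around $x$ gives $\operatorname{Lip}(F_i-DH_i(x))\le\varepsilon_c$. Let $L_i$ be the linear map that equals $F_i$ on $T_\tau$ and $DH_i(x)$ on $V_\tau$. Then $\operatorname{Lip}(L_i-F_i)\le\varepsilon_c$. The segment from $F_i$ to $L_i$ stays within $2\varepsilon_c<m$ of $DH_i(x)$, so it consists of bi-Lipschitz homeomorphisms.

Choose a path $A_p$ in $\mathrm{GL}(d)$ with $A_p=F_p$ on $T_\tau$. After multiplication by $A_p^{-1}$ on the left, the two segments and the path $F_p$ form a path in $\mathcal M_\tau$ with linear endpoints. By (F1), it is homotopic, relative to its endpoints, to a path of linear maps. This yields paths $F_p^s$ from $F_p$ to linear maps that are continuous in $(p,s)$ and are the chosen segments for $p=0,1$.

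Apply Lemma 20 with these paths. Faces of equal codimension have disjoint tubes, and removing one does not change the cones along the others. So the whole round changes $f_i$ by at most $7\varepsilon_c$ in the norm $\operatorname{Lip}$, and the bound is maintained.

After four rounds, $f_p$ is a path in $\mathcal D_5$ with $\operatorname{Lip}(f_i-H_i)<m$. Straight segments in $\mathcal D_5$ join its endpoints to $H_0$ and $H_1$.

**(3.) Additivity.** Let $N_t$ and $N'_t$ be paths in $\mathcal U_5$ from $N$ and $N'$ to elements $H$ and $H'$ of $\mathcal D_5$. Composition on the right with the fixed PL map $N$ is continuous and preserves PL maps. Thus $N'_t\circ N$ joins $N'\circ N$ to $H'\circ N$ in $\mathcal U_5$.

The derivative of $H'$ depends only on the direction of its argument, and it does so uniformly continuously. By the chain rule, $M\mapsto H'\circ M$ is therefore continuous on $\mathcal U_5$. As just seen, it sends PL elements into $\mathcal U_5$, so it sends all of $\mathcal U_5$ into itself. Hence $H'\circ N_t$ joins $H'\circ N$ to $H'\circ H$. ∎

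## 5 Maps with vanishing chain are LU-Nets

**Lemma 22.** *The chain $\theta(h)$ is well defined, and its restriction to an open set depends only on the restriction of $h$ to that set. It satisfies*
$$\theta(g\circ h)=\theta(h)+(h^{-1})_*\theta(g).\tag{4}$$
*Consequently $\ker\theta=\{h:\theta(h)=0\}$ is a group. It contains $G_4(d)$. Moreover, $\partial\bar\theta$ vanishes on $G_5(d)$.*

**Proof.** By additivity in Proposition 7, the label does not depend on the linear identifications. Reversing the co-orientation conjugates the normal map by a reflection, so it applies $\iota$ to the label.

Suppose that a face $\tau'$ of codimension five in a refinement lies in an old face $\tau$ of smaller codimension. Up to linear maps, $N_{\tau'}h$ has the form $y+v\mapsto y+B(v)+N_\tau h(v)$. Shrink $B$ to zero, and deform $N_\tau h$ to a linear map by Proposition 7. This shows that the label of $\tau'$ is zero, as required. Locality is clear from the definition.

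For (4), take an arrangement that carries all three chains and on whose chambers $h$ and $g\circ h$ are affine. At a generic point of a face of codimension five, the normal map of $g\circ h$ is the composition of those of $g$ and $h$. Now use additivity.

Finally, for $f\in\mathrm{PLH}(j)$ the product arrangement shows that $\theta(f\times\mathrm{Id})=\theta(f)\times\mathbb R^{d-j}$. This chain is zero for $j\le4$. For $j=5$ it is a sum of complete flats with constant labels, so its reduction is a cycle. PL homeomorphisms preserve cycles. The remaining claims follow from (4) and Lemma 12. ∎

**Lemma 23.** *Every arrangement can be enlarged so that its faces can be listed as*
$$\tau_0;\ \tau_1,\nu_1;\ \dots;\ \tau_n,\nu_n,$$
*where $\tau_0$ is a chamber, each $\nu_i$ is a facet of $\tau_i$, and every face comes after all faces above it.*

**Proof.** We use induction on $d$, the case $d=0$ being trivial. Project to $\mathbb R^{d-1}$ the vertical hyperplanes and the non-empty pairwise intersections of the non-vertical ones. Enlarge the resulting arrangement by induction, and add the preimages of its hyperplanes to the given arrangement.

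Over each face $\kappa$ of the base, any two non-vertical hyperplanes either coincide or are disjoint. The faces over $\kappa$ therefore form a stack
$$B_0,S_1,B_1,\dots,S_k,B_k$$
of bands and graphs, ordered by height. Within a stack, the only relations are $S_i<B_{i-1}$ and $S_i<B_i$. Every other face above a member of the stack lies over some $\kappa'>\kappa$. A face above a lowest band is again a lowest band, since it lies strictly on the lower side of every non-vertical hyperplane.

First list the lowest bands, using the order and the pairing of the base. Then go through the stacks in order of decreasing $\dim\kappa$, and list $B_1,S_1;\dots;B_k,S_k$ for each. ∎

**Proposition 24.** *If $\theta(h)=0$, then $\mathrm{LU}_{\mathcal F_+}(d)$ represents $h$.*

**Proof.** Take an arrangement on whose chambers $h$ is affine. Include two parallel hyperplanes, so that every $r_\tau$ is finite, and enlarge it by Lemma 23. We remove the faces in the listed order. The remaining faces always form a subcomplex, and all deformations respect them.

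If $\operatorname{codim}\tau_i\ge6$, Lemma 21 removes the pair $\tau_i,\nu_i$. Otherwise both faces have codimension at most six. Each of them is then removable when its turn comes:

- In codimension at most four this follows from (F1), and in codimension six from (F3).
- In codimension five, the current normal map lies in $\mathcal D_5$ and is joined in $\mathcal U_5$ to the normal map of $h$. Since $\theta(h)=0$, it is joined to a linear map in $\mathcal U_5$. By Proposition 7 it is joined to one in $\mathcal D_5$.

So $h$ is deformed to a smooth bi-Lipschitz homeomorphism $f$. The maps
$$x\mapsto f(0)+\frac{f(tx)-f(0)}t$$
join $f$ to an invertible affine map as $t\to0$, continuously in $C^1$ on any cube. Lemma 16 completes the proof. ∎

## 6 Activations of five and six variables

In this section $d\ge5$. The key point is that a labelled face can end, because by (F2) every diffeomorphism of $S^4$ extends over a disc. It takes six variables to describe such an end.

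**Lemma 25.** *For every $\gamma\in\Theta$ there is $\psi_\gamma\in\mathrm{PLH}(5)$, supported in the unit ball, with $\psi_\gamma(0)=0$ and $\theta(\psi_\gamma)=\gamma[\{0\}]$.*

**Proof.** Let $\varphi$ represent $\gamma$. By (F2) there is a homeomorphism $f$ of $\mathbb R^5$ that equals $|v|\varphi(v/|v|)$ near $0$, is the identity off the unit ball, and is a diffeomorphism off $0$. It is tame and bi-Lipschitz.

Approximate $f-\mathrm{Id}$ on $Q=[-2,2]^5$ by a PL map that vanishes at $0$, using Lemma 15. Multiply this map by a PL cutoff that equals $1$ on $[-1,1]^5$ and $0$ on $\partial Q$. Then interpolate as in that lemma, with $0$ as a vertex. Adding the identity gives a PL map $\psi$, supported in $Q$, with $\psi(0)=0$ and $\operatorname{Lip}(\psi-f)<\lambda(f)$.

Thus $\psi$ is a homeomorphism. At each point $w$, the segment from $d\psi_w$ to $df_w$ lies in $\mathcal U_5$. The cone $df_w$ has class $\gamma$ for $w=0$ and is linear for $w\ne0$. Conjugating $\psi$ by a dilation gives $\psi_\gamma$. ∎

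For a PL function $\delta$ on $\mathbb R^{d-5}$, and for $\psi=\psi_\gamma$ or its inverse, define
$$\Lambda_{\delta,\psi}(y,v)=\begin{cases}\big(y,\ \delta(y)\,\psi(v/\delta(y))\big),&\delta(y)>0,\\ (y,v),&\delta(y)\le0.\end{cases}$$
The map $(r,v)\mapsto r\psi(v/r)$ is linear on the cones over the pieces of $\psi$, and it differs from $v$ by at most $2r$. So $\Lambda_{\delta,\psi}$ is PL. It lies in $\mathrm{PLH}(d)$, with inverse $\Lambda_{\delta,\psi^{-1}}$.

**Lemma 26.** *We have $\theta(\Lambda_{\delta,\psi_\gamma})=\gamma[\{\delta>0\}\times\{0\}]$. Moreover, let $X$ be the union of the faces of codimension at least five of an arrangement, and let $z$ be a chain on this arrangement. Then $z=\theta(k)$ for an orientation-preserving $k\in\mathrm{PLH}(d)$ that fixes $X$ pointwise.*

**Proof.** Write $\psi=\psi_\gamma$. Suppose that $\delta(y_0)>0$, and put $w=v_0/\delta(y_0)$. Near $(y_0,v_0)$ the map is
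$$(y,v)\mapsto\big(y,\ \delta(y)\psi(w)+d\psi_w(v-\delta(y)w)\big).$$
For $w=0$ this is $\mathrm{Id}\times d\psi_0$, which has the label $\gamma$ along $v=0$. For $w\ne0$ it is $\mathrm{Id}\times d\psi_w$ composed with two shears. All three factors lie in $\ker\theta$, by Lemmas 13, 22 and 25.

Near a point with $\delta(y_0)\le0$ the map is the identity, unless the point lies in $\partial\{\delta>0\}\times\{0\}$. That set has codimension at least six. This proves the formula.

For the second claim we may refine the arrangement so that all $r_\tau$ are finite. Let $\tau$ have codimension five, and use coordinates $y\in\operatorname{aff}\tau$ and $v\in V_\tau$. Let $\delta$ be half the minimum of the signed distances to the hyperplanes not containing $\tau$, with signs chosen positive on $\tau$. Then $\{\delta>0\}=\tau$.

The map $\Lambda_{\delta,\psi_\gamma}$ has the chain $\gamma[\tau]$. It moves only points of faces above $\tau$, so it fixes $X$, and it preserves orientation. By (4), the chains of such maps add under composition. ∎

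Formula (4) is not additive in general, since composition moves the chains. The next lemma removes this difficulty.

**Lemma 27.** *Let $\mathcal G$ be a subgroup of $\mathrm{PLH}(d)$ that contains $\ker\theta$. Then $R=\theta(\mathcal G)$ is a subgroup of $\mathcal C(d)$, it is invariant under all of $\mathrm{PLH}(d)$, and $\mathcal G=\theta^{-1}(R)$.*

**Proof.** Let $f\in\mathcal G$ and $g\in\mathrm{PLH}(d)$. Choose an arrangement that carries $\theta(f)$ and $\theta(g)$. By Lemma 26 there is a map $k$ with $\theta(k)=-\theta(g)$ such that $k_*$ fixes both chains. By (4), the map $n=g\circ k$ lies in $\ker\theta$. Therefore
$$g_*\theta(f)=n_*\theta(f)=\theta(f\circ n^{-1})\in R.$$
This proves invariance.

Now let $g\in\mathcal G$ as well. By invariance there is $f'\in\mathcal G$ with $\theta(f')=g_*\theta(f)$. Then $\theta(f'\circ g)=\theta(g)+\theta(f)$, so $R$ is closed under sums. Also $\theta(g^{-1})=-g_*\theta(g)$, so invariance gives $-\theta(g)\in R$.

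Finally, if $\theta(h)=\theta(g)$, then $\theta(h\circ g^{-1})=0$ by (4), and hence $h\in\mathcal G$. ∎

By a *half-flat* we mean a half-space of an affine subspace.

**Lemma 28.** *Let $d\ge6$. Let $R\subset\mathcal C(d)$ be a subgroup that is invariant under $\mathrm{PLH}(d)$, and let $A\subset\Theta$ be an $\iota$-invariant subgroup. Suppose that $R$ contains $\gamma[H]$ for all $\gamma\in A$, where $H$ is one half-flat of codimension five. Then $R$ contains every chain with labels in $A$.*

**Proof.** Let $P$ be a convex polyhedron of codimension five. In its affine span, choose a vertical direction that is parallel to none of its facets. By (1), $P$ is a difference of two sets of the form $\{y<g\}$. Each of these is empty, a union of two half-flats, or the image of a half-flat under a shear. Shears of the affine span extend to elements of $\mathrm{PLH}(d)$, and all half-flats of the same dimension are affinely equivalent. ∎

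**Proof of Theorem 9.** Surjectivity is part of Lemma 26. Necessity in (1.) and (2.) follows from Lemma 22, because the conditions are local. Sufficiency in (1.) is Proposition 24. Sufficiency in (2.) is trivial for $d\le5$, so let $d\ge6$.

The maps represented by $G_5(d)$ form a group $\mathcal G$, which contains $\ker\theta$. Put $R=\theta(\mathcal G)$. Since $\psi_\gamma\times\mathrm{Id}\in\mathcal G$, Lemma 27 shows that $R$ contains every PL image of a flat of codimension five with constant label. By the same lemma, it suffices to show that $R$ contains every $z$ with $\partial\bar z=0$.

**(1.) Labels in $(1+\iota)\Theta$.** Co-orient each ray from the origin of $\mathbb R^6$ so that its direction, followed by its co-orientation, is positive. Multiply by $\mathbb R^{d-6}$ to obtain co-oriented half-flats. A flat with constant label $\gamma$ is then $\gamma[a]+\iota\gamma[-a]$.

An orientation-preserving homogeneous PL homeomorphism carries a pair of opposite rays to any pair of distinct rays, and it preserves these co-orientations. So $R$ contains
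$$Z(a,b;\gamma)=\gamma[a]+\iota\gamma[b]$$
for all distinct rays $a,b$. For three distinct rays,
$$Z(a,b;\gamma)+Z(b,c;-\iota\gamma)+Z(c,a;\gamma)=(\gamma+\iota\gamma)[a].$$
By Lemma 28, $R$ contains every chain with labels in $(1+\iota)\Theta$.

**(2.) General cycles.** Let $\partial\bar z=0$. Sweep the cells of $\bar z$ to infinity in a generic direction. This exhibits $\bar z$ as the boundary of a polyhedral $(d-4)$-chain. By (1), that chain is a finite combination of PL images of half-flats of dimension $d-4$. Taking boundaries, $\bar z$ is a finite combination of PL images of flats of dimension $d-5$.

Lift the coefficients of this combination to $\Theta$. This gives $z'\in R$ with $\bar z'=\bar z$. The labels of $z-z'$ lie in $(1+\iota)\Theta$, so $z\in R$ by step (1.). ∎

**Proof of Theorem 4.** For $d\le5$ the bound is trivial, so let $d\ge6$. Enumerate the maps $\psi_\gamma$ and their inverses as $\psi^{(0)},\psi^{(1)},\dots$, with repetitions allowed. Let $\Lambda_j\in\mathrm{PLH}(6)$ be the map $\Lambda_{\delta,\psi^{(j)}}$ for $\delta(r)=r$.

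Let $\mathcal G$ be the set of maps represented by compositions of invertible affine maps, LReLUs and the maps $\Lambda_j\times\mathrm{Id}$. It is a group, and it contains $\ker\theta$ by Proposition 24. By Lemma 26, $\theta(\mathcal G)$ contains a half-flat with each label $\gamma\in\Theta$. Lemmas 27 and 28 give $\mathcal G=\mathrm{PLH}(d)$. By Lemma 12, $k_{\min}(d)\le6$.

It remains to combine the $\Lambda_j$ into one activation. On the slab $2j\le r\le2j+1$, $j\ge0$, let $\Lambda$ be $\Lambda_{\delta,\psi^{(j)}}$ with
$$\delta(r)=\min\{r-2j,\ 2j+1-r\}.$$
Let $\Lambda$ be the identity elsewhere. It is a homeomorphism of $\mathbb R^6$ and is PL on every cube. For $|r|<\frac12$,
$$\Lambda(2j+r,v)=(2j,0)+\Lambda_j(r,v).$$
Since $\Lambda_j$ is homogeneous, it agrees on any compact set with a conjugate of $\Lambda$ by an affine map. Replace each $\Lambda_j$ in a network in this way. Then split the matrices as in Lemma 12, using $\sigma_1=\mathrm{Id}$. ∎

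## 7 Lower bounds on the number of variables

**Proof of Corollary 10.** By Lemma 14, $\phi=n\circ h$ on $P$ for some $n\in\mathrm{LU}_{\mathcal F_+}(d)$. So $\phi$ is injective near each interior point $x$ of $P$, and so is every initial segment of its layers.

By invariance of domain, all layers have dimension $d$ and these initial segments are open near $x$. Hence every weight matrix is invertible, and every activation is injective near the point at which it is evaluated. Near that point, the activation agrees with a translate of its tangent cone. This cone is homogeneous, PL and injective, so it is a homeomorphism.

Thus $\phi$ agrees near $x$ with an element of $G_k(d)$, and so does $h=n^{-1}\circ\phi$. Lemma 22 gives the claim. ∎

**Proof of Theorem 11.** **(1.)** For $d\le4$ we have $\mathcal C(d)=0$, and Theorem 9 applies.

**(2.)** By Theorems 4 and 9, $k_{\min}(d)=6$ if and only if some chain $z$ has $\partial\bar z\ne0$. No such chain exists if $\bar\Theta=0$. If $\bar\Theta\ne0$, a half-flat whose label has non-zero reduction is such a chain.

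If $\bar\Theta=0$, then every element of $\Theta$ has the form $\gamma+\iota\gamma$. So $\iota$ is the identity, and $\Theta=2\Theta$.

**(3.)** By (E), $\mathcal C(d)\ne0$ for $d\ge5$. Theorem 9 then gives $k_{\min}(d)\ge5$. The upper bound $k_{\min}(5)\le5$ is trivial, and $k_{\min}(d)\le6$ is Theorem 4.

Suppose that a finite set of activations from $\mathrm{PLH}(5)$ sufficed in some dimension $d\ge6$. Their labels, and the images of these under $\iota$, generate a finitely generated subgroup $A\subset\Theta$. By (4), all labels of all represented maps lie in $A$. Since $\theta$ is surjective, $A=\Theta$.

A finitely generated abelian group with an element of order two is not $2$-divisible. So $k_{\min}(d)=6$ by (2.), which is a contradiction. ∎

## 8 Conclusion and outlook

We have determined what invertible PL networks of minimal width compute on compact sets, for every dimension and every number of variables per activation. There are at most three classes. Activations of one to four variables give the maps with vanishing chain, and these are the LReLU LU-Nets. Five variables give the maps whose reduced chain is a cycle. Six variables give all PL homeomorphisms.

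Three questions remain. First, we have not proved that $\bar\Theta\ne0$, which is exactly what separates $k_{\min}(d)=6$ from $k_{\min}(d)\le5$ for $d\ge6$. Second, the universal activation $\Lambda$ is built from an enumeration of $\Theta$ and is not explicit. An explicit finite generating set of $\Theta$ would allow finitely many activations, each with finitely many pieces. Third, our deformations rest on theorems of Cerf and Hatcher, and they give no bound on the depth of the networks.

## References

- C. Anil, J. Lucas, R. Grosse. Sorting out Lipschitz function approximation. *ICML*, 2019.
- R. Arora, A. Basu, P. Mianjy, A. Mukherjee. Understanding deep neural networks with rectified linear units. *ICLR*, 2018.
- Y. Cai. Achieve the minimum width of neural networks for universal approximation. *ICLR*, 2023.
- S. S. Cairns. Isotopic deformations of geodesic complexes on the 2-sphere and on the plane. *Ann. of Math.* 45, 1944.
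- J. Cerf. La stratification naturelle des espaces de fonctions différentiables réelles et le théorème de la pseudo-isotopie. *Publ. Math. IHÉS* 39, 1970.
- R. Chan, S. Penquitt, H. Gottschalk. LU-Net: Invertible neural networks based on matrix factorization. arXiv:2302.10524, 2023.
- G. C. David, M. Romney, R. Schul. Factorization and piecewise affine approximation of bi-Lipschitz mappings on large sets. arXiv:2409.05825, 2024.
- Y. Duan, L. Li, G. Ji, Y. Cai. Vanilla feedforward neural networks as a discretization of dynamical systems. Preprint, 2022.
- H. Edelsbrunner, D. R. Grayson. Edgewise subdivision of a simplex. *Discrete Comput. Geom.* 24, 2000.
- D. B. A. Epstein. The simplicity of certain groups of homeomorphisms. *Compositio Math.* 22, 1970.
- V. Faber, M. Murphy, M. Tange. The Miyazawa homotopy four-sphere is standard. arXiv:2612.46484, 2026.
- D. Gabai, D. Gay, D. Hartman. Pseudo-isotopy and diffeomorphisms of the 4-sphere I: Loops of spheres. arXiv:2505.12088, 2025.
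- A. Hatcher. A proof of the Smale conjecture, $\mathrm{Diff}(S^3)\simeq O(4)$. *Ann. of Math.* 117, 1983.
- G. Hwang. Minimum width for deep, narrow MLP: A diffeomorphism approach. arXiv:2308.15873, 2023.
- S. Kang, J. Park, M. Taniguchi. Exotic diffeomorphisms and psc metrics on the 4-sphere. arXiv:2611.37808, 2026.
- M. Kervaire, J. Milnor. Groups of homotopy spheres I. *Ann. of Math.* 77, 1963.
- A. N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Dokl. Akad. Nauk SSSR* 114, 1957.
- N. H. Kuiper. On the smoothings of triangulated and combinatorial manifolds. In *Differential and Combinatorial Topology*, Princeton, 1965.
- B. B. McMillan. Indecomposable quasiconformal maps of manifolds. arXiv:2605.21894, 2026.
- J. Munkres. Obstructions to the smoothing of piecewise-differentiable homeomorphisms. *Ann. of Math.* 72, 1960.
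- D. Rochau, R. Chan, H. Gottschalk. New advances in universal approximation with neural networks of minimal width. arXiv:2411.08735, 2024.
- S. Smale. Diffeomorphisms of the 2-sphere. *Proc. Amer. Math. Soc.* 10, 1959.
- T. Teshima, I. Ishikawa, K. Tojo, K. Oono, M. Ikeda, M. Sugiyama. Coupling-based invertible neural networks are universal diffeomorphism approximators. *NeurIPS*, 2020.
- T. Toffoli. Reversible computing. *ICALP*, 1980.
- S. Wang, X. Sun. Generalization of hinging hyperplanes. *IEEE Trans. Inform. Theory* 51, 2005.
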